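\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ct}{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\tp}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adversarially Shrinking the Noise Raises the\\ Exact Minimax Risk in Phase Synchronization}
\author{Claude}
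\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider phase synchronization with measurements $Y_{jk}=z_j^*\bar z_k^*+\sigma t_{jk}W_{jk}$, each available with probability $p$. The noise $W$ is complex Gaussian, and an adversary who can only reduce it chooses $t_{jk}\in[1-\eta,1]$. We assume $np\gg\sigma^2+\log n$ throughout. For $\eta=0$, Gao and Zhang proved that an SDP attains the minimax error $(1+o(1))\frac{\sigma^2}{2np}$ with high probability. We show that this remains true if $\eta\sqrt{np}\to0$, and that it fails for every estimator if $\eta\sqrt{np}$ stays away from zero. Whenever $\eta\sqrt{np}\to\infty$, including $\eta=1$, the best error attainable with high probability is $(1+o(1))\frac{2\sigma^2}{\pi np}$, which is larger by the factor $4/\pi$. In this range the standard SDP and the MLE miss even the rate, while a two-stage SDP with unsquared residuals attains the constant. For $\mathbb{Z}_2$ synchronization with $\sigma\to\infty$ and $\eta=c/\sigma$, we find the exact minimax exponent for every constant $c>0$ and an SDP that attains it. The exponent is strictly below the Gaussian value $\frac{np}{2\sigma^2}$, and it equals $\frac{np}{\pi\sigma^2}$ for all $\eta\geq\sqrt{8/\pi}/\sigma$.
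\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, a vector $z^*$ with entries in $\CC_1=\{x\in\CC:|x|=1\}$ is to be recovered from
\begin{equation}\label{eq:gauss}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad 1\le j<k\le n.
\end{equation}
The $W_{jk}$ are standard complex Gaussian, and $Y_{jk}$ is seen only if $A_{jk}=1$, where $A_{jk}\sim\text{Bernoulli}(p)$. All $A_{jk}$ and $W_{jk}$ are independent. The errors of a vector estimator and of a matrix estimator are measured by
$$\ell(\wh z,z)=\min_{a\in\CC_1}\frac1n\|\wh z-az\|^2,\qquad L(\wh Z,z)=\frac1{n^2}\fnorm{\wh Z-zz^\ct}^2.$$
Let $\mathcal E$ be the set of positive semidefinite Hermitian matrices with unit diagonal. The standard semidefinite program (SDP) for the problem is
\begin{equation}\label{eq:sdp}
\max_{Z\in\mathcal E}\Tr((A\circ Y)Z).
\end{equation}
Its restriction to rank one gives the maximum likelihood estimator (MLE) of the model (\ref{eq:gauss}).

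Under the condition $np\gg\sigma^2+\log n$, Gao and Zhang \cite{gz-sdp} proved that the rounded solution of (\ref{eq:sdp}) satisfies $\ell(\wh z,z^*)\le(1+o(1))\frac{\sigma^2}{2np}$ with high probability, which matches the lower bound of \cite{gz-minimax}. For $\mathbb Z_2$ synchronization they obtained the optimal error $\exp(-(1+o(1))\frac{np}{2\sigma^2})$, extending the case $p=1$ of Fei and Chen \cite{feichen}. The constant $1/2$ has since been reached by a spectral method as well \cite{zhang-spectral}, and the relation between the SDP and the MLE is studied in \cite{bbs,zb,zhang-tight}.

Since these constants cannot be lowered, the room for improvement is in the assumptions. The mildest relaxation one might ask for is to let the errors be \emph{smaller} than the model says. We therefore consider
\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma t_{jk}W_{jk},\qquad t_{jk}\in[1-\eta,1],
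\end{equation}
where $\eta\in[0,1]$ and an adversary chooses $t$ after seeing $(z^*,A,W)$. Each measurement is moved along a straight line toward its true value. This form of the monotone adversary \cite{blumspencer,feigekilian} was introduced for Gaussian mixtures by Awasthi and Vijayaraghavan \cite{av}. There is a good reason to expect it to be harmless. In $\mathbb Z_2$ synchronization, the SDP keeps its optimal exponent against a different helpful adversary, who adds nonnegative multiples of $z_j^*z_k^*$ to the data \cite[Remark 3]{feichen}.

We determine exactly how much shrinkage the theorem of \cite{gz-sdp} tolerates, and what replaces it afterwards. Call a constant $c$ \emph{attainable} if some estimator $\wh z\in\CC_1^n$, possibly randomized, satisfies $\ell(\wh z,z^*)\le(c+o(1))\frac{\sigma^2}{np}$ with probability $1-o(1)$, uniformly over $z^*$ and the adversary.

\begin{thm}\label{thm:intro}
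Consider the model (\ref{eq:model}) with $\frac{np}{\sigma^2+\log n}\to\infty$.
\begin{enumerate}
\item If $\eta\sqrt{np}\to0$, the smallest attainable constant is $1/2$, and the rounded SDP (\ref{eq:sdp}) attains it.
\item If $\liminf\eta\sqrt{np}>0$, the constant $1/2$ is not attainable.
\item If $\eta\sqrt{np}\to\infty$, the smallest attainable constant is $2/\pi$. It is attained by rounding the two-stage SDP (\ref{eq:stage1})--(\ref{eq:stage2}) below.
\end{enumerate}
\end{thm}

Thus a vanishing relative reduction of the noise already costs every estimator the factor $4/\pi$, and an unlimited reduction costs no more. In the third regime the standard SDP and the MLE can be driven to an error of order at least $1\wedge\sigma^2\eta^2$, far above $\frac{\sigma^2}{np}$ (Theorem \ref{thm:ls}).

The reason for the constant is as follows. The adversary cannot change the direction of $W_{jk}$, and the direction carries a fraction $\pi/4$ of the Fisher information. The rest lies in the modulus, and we show that the adversary can imitate the effect of a small change of $z^*$ on the modulus. For the matching upper bound we use the least unsquared deviation relaxation of Wang and Singer \cite{ws}, followed by a second stage that pushes the solution toward rank one. The adversary can only increase the derivative of this objective along rays that start at the truth. This gives a first-order inequality that does not involve $t$ and is strong enough to yield the constant.

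Shrinkage is more expensive in $\mathbb Z_2$ synchronization, where it changes the exponent. When $\sigma\to\infty$ and $\eta\geq\sqrt{8/\pi}/\sigma$, the minimax risk becomes
$$\exp\Big(-(1+o(1))\frac{np}{\pi\sigma^2}\Big),$$
which is the Gaussian risk raised to the power $2/\pi+o(1)$. Theorem \ref{thm:z2} also gives the exact exponent at each smaller constant value of $\eta\sigma$.

Several ingredients have precedents. Moitra, Perry and Wein \cite{mpw} discovered that a monotone adversary can shift an information-theoretic threshold, namely the one for weak recovery in sparse block models. The bounds of \cite{av} describe the order of the $k$-means error under shrinkage, and \cite{ws} proves exact and stable recovery in the presence of outliers. The numbers $\pi/4$ and $2/\pi$ are the classical Gaussian efficiencies of the planar median \cite{brown} and the ordinary median, and our lower bounds follow Huber's idea of a least favorable distribution \cite{huber64,huber65}. We are not aware of an earlier minimax analysis of synchronization under (\ref{eq:model}).

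\paragraph{Paper Organization.} Section \ref{sec:main} states the lower bound and the estimator that matches it. Section \ref{sec:ls} treats the standard SDP and the MLE, and Section \ref{sec:z2} treats $\mathbb Z_2$ synchronization. All proofs are in Section \ref{sec:pf}.

\paragraph{Notation.} The parameters $p$, $\eta$ and $\sigma>0$ may depend on $n$, and we put
$$\epsilon=\frac{\sigma^2}{np},\qquad \tau=\frac{\sigma^2+\log n}{np}.$$
We write $\one$ for the all-ones vector, $J=\one\one^\tp$, and $\circ$ for the entrywise product. For scalars, vectors and matrices, $\ip XY=\re\Tr(X^\ct Y)$, and $\|X\|_1$ is the sum of the moduli of the entries. The norm $\|\cdot\|$ is Euclidean, and $x_S$ is the restriction of $x$ to $S$. We set $u(x)=x/|x|$ and $u(0)=1$. Scalar functions act entrywise, and $C$ is a constant that may change between occurrences. Bounds written with $o_P$ or $O_P$ are uniform over the adversary and over the choice of optimizers, unless a particular adversary is specified.

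\section{Main Results}\label{sec:main}

\subsection{Problem Settings and the Lower Bound}

We extend $A,W,t,Y$ to Hermitian matrices with $A_{jj}=W_{jj}=0$. An estimator sees $A$ and $A\circ Y$. Let $\mathcal T_\eta$ be the class of rules that choose $t_{jk}\in[1-\eta,1]$ from $(z^*,A,W)$. We state the lower bound for truncated losses, so that it rules out guarantees with high probability as well as guarantees in expectation.

\begin{thm}\label{thm:lower}
Assume $\tau\to0$. For every constant $\kappa<1$ there is a constant $B$ such that, for large $n$,
\begin{align*}
\inf_{\wh Z\in\CC^{n\times n}}\ \sup_{z^*\in\CC_1^n,\,t\in\mathcal T_\eta}\E\big[L(\wh Z,z^*)\wedge B\epsilon\big]&\geq\kappa\,\frac{\sigma^2}{np},\\
\inf_{\wh z\in\CC_1^n}\ \sup_{z^*\in\CC_1^n,\,t\in\mathcal T_\eta}\E\big[\ell(\wh z,z^*)\wedge B\epsilon\big]&\geq\kappa\,\frac{\sigma^2}{2np}.
\end{align*}
If $\liminf\eta\sqrt{np}>0$, the same holds for some $\kappa>1$. If $\eta\sqrt{np}\to\infty$, it holds for every $\kappa<4/\pi$.
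\end{thm}

The adversaries in the proof are weak ones. Each $t_{jk}$ is a fixed function of $W_{jk}$, so the measurements stay independent, and $1-t_{jk}=O(1/\sqrt{np})$.

\subsection{A First-Order Lemma}\label{sec:key}

Our estimator solves two convex programs, each of which can be written as an SDP:
\begin{align}
\wt Z&\in\argmin_{Z\in\mathcal E}\ \sum_{j,k}A_{jk}|Y_{jk}-Z_{jk}|,\label{eq:stage1}\\
\wh Z&\in\argmin_{Z\in\mathcal E}\ \sum_{j,k}A_{jk}|Y_{jk}-Z_{jk}|-\mu\Tr(\wt ZZ).\label{eq:stage2}
\end{align}
The tuning parameter does not depend on $\eta$. We only require
\begin{equation}\label{eq:tuning}
\mu=K\sqrt{p/n},\qquad K\to\infty,\qquad K\tau^{1/10}\to0.
\end{equation}

Conjugation by $\diag(z^*)$ preserves $\mathcal E$ and the law of $W$. In analyzing the programs we may therefore take $z^*=\one$. We use the following coordinates on $\mathcal E$, based on the factorization in \cite{gz-sdp}. Write $Z=V^\ct V$ with unit columns $V_j$. Let $m=\frac1n\sum_jV_j$ and $a=m/\|m\|$, with $a$ an arbitrary unit vector if $m=0$. Define
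\begin{equation}\label{eq:coord}
\Delta=Z-J,\qquad D=V-a\one^\tp,\qquad x=D^\ct a=-r+iy,\quad r,y\in\mathbb R^n.
\end{equation}
Then $\Delta=x\one^\tp+\one x^\ct+D^\ct D$. The vector $x$ describes the first-order error, and the remainder $D^\ct D$ has trace $2\|r\|_1$. We compare $x$ with the oracle error
$$y^*=\frac{2\sigma}{\sqrt\pi\,np}\im\big((A\circ u(W))\one\big),$$
which depends on the noise only through its directions.

\begin{lemma}\label{lem:key}
Assume $\tau\to0$, (\ref{eq:tuning}) and $z^*=\one$. For any $\eta\in[0,1]$, the coordinates of $\wh Z$ satisfy
$$\|x\|^2\le\ip{y^*}{y}+o_P(n\epsilon),\qquad\|r\|_1=o_P(n\sqrt\epsilon).$$
Moreover, for each constant $\gamma\in(0,1)$, the set $S=\{j:|x_j|>\gamma\sigma\}$ satisfies $\|x_S\|=o_P(\sqrt{n\epsilon})$.
\end{lemma}

The first inequality places $x$, up to a negligible error, in the ball whose diameter is the segment from $0$ to $iy^*$. Whatever the adversary does, $x$ stays in this ball, and no point of the ball is farther from the origin than $iy^*$. The proof starts from a crude bound for both stages.

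\begin{lemma}\label{lem:crude}
Under the conditions of Lemma \ref{lem:key}, with probability $1-o(1)$ and simultaneously for all $t$,
$$\|\wt Z-J\|_1\vee\|\wh Z-J\|_1\le n^2(\sigma\wedge1)\tau^{1/5}.$$
\end{lemma}

\subsection{Statistical Optimality of the Two-Stage SDP}

Since $\|y^*\|^2=(2/\pi+o_P(1))n\epsilon$, Lemma \ref{lem:key} gives the constant of Theorem \ref{thm:lower}.

\begin{thm}\label{thm:matrix}
Assume $\tau\to0$ and (\ref{eq:tuning}). For any $\eta\in[0,1]$,
$$L(\wh Z,z^*)\le(1+o_P(1))\frac{4\sigma^2}{\pi np}.$$
\end{thm}

To obtain a vector, let $v$ be a leading eigenvector of $\wh Z$ with $\|v\|^2=n$. Replacing $v_j$ by $u(v_j)$ can multiply its squared error by four, whereas the ball in Lemma \ref{lem:key} leaves room for a factor of two. We randomize the entries of small modulus to meet this factor. Independently over $j$, set
\begin{equation}\label{eq:round}
\wh z_j=\begin{cases}u(v_j),&\text{with probability }1\wedge(\frac12+|v_j|),\\-u(v_j),&\text{otherwise.}\end{cases}
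\end{equation}

\begin{thm}\label{thm:round}
Assume $\tau\to0$ and (\ref{eq:tuning}). For any $\eta\in[0,1]$,
$$\ell(\wh z,z^*)\le(1+o_P(1))\frac{2\sigma^2}{\pi np}.$$
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:round} prove the last two parts of Theorem \ref{thm:intro}. When $\eta\sqrt{np}$ has a finite positive limit, they place the infimum of the attainable constants in $(1/2,2/\pi]$. We do not determine its value there.

\section{Implications on the Standard SDP and MLE}\label{sec:ls}

The standard SDP keeps the constant $1/2$ for as long as any estimator can. Beyond that scale, the adversary can steer it to a wrong signal.

\begin{thm}\label{thm:ls}
Assume $\tau\to0$. Let $\check Z$ solve (\ref{eq:sdp}) or its restriction to rank one, and let $\check z=u(v)$ for a leading eigenvector $v$ of $\check Z$.
\begin{enumerate}
\item If $\eta\sqrt{np}\to0$, then $L(\check Z,z^*)\le(1+o_P(1))\frac{\sigma^2}{np}$ and $\ell(\check z,z^*)\le(1+o_P(1))\frac{\sigma^2}{2np}$.
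\item Let $z'\in\CC_1^n$ satisfy $\max_{j,k}|z_j'\bar z_k'-z_j^*\bar z_k^*|\le\frac{\sigma\eta}{2\sqrt\pi}$. There is an adversary under which $L(\check Z,z')$ and $\ell(\check z,z')$ are $O_P(\epsilon)$.
\item If $\eta\sqrt{np}\to\infty$, there is an adversary under which $L(\check Z,z^*)$ and $\ell(\check z,z^*)$ are at least $C^{-1}(1\wedge\sigma^2\eta^2)$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

The first part and Theorem \ref{thm:lower} complete the proof of Theorem \ref{thm:intro}. If $\sigma\eta\geq4\sqrt\pi$, the second part applies to every $z'$. An adversary who only improves the measurements can then make the SDP recover any signal of its choice.

\section{SDP for $\mathbb Z_2$ Synchronization}\label{sec:z2}

Now take $z^*\in\{-1,1\}^n$ and $W_{jk}\sim\mathcal N(0,1)$ in (\ref{eq:model}), and restrict $\mathcal E$ to real matrices. We assume $\sigma\to\infty$. For bounded $\sigma$ and $\tau\to0$, the Gaussian model is already in the regime of exact recovery \cite{gz-sdp}.

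Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of $\mathcal N(0,1)$. For $0<c\le\sqrt{8/\pi}$, define
$$P(w)=\frac c2+w-\frac{cw^2}2,\qquad R(w)=\frac{\varphi(w)}{\bar\Phi(w)}\Big(1-\frac{cw}2\Big).$$
The equation $P(w)=R(w)$ has one root $w_c\geq0$. Set
$$\psi_c(w)=\sign(w)\,P(|w|\wedge w_c),\qquad I(c)=\int\psi_c^2\,\varphi .$$

\begin{lemma}\label{lem:psi}
The root $w_c$ exists and is unique, and $\psi_c$ is bounded and nondecreasing. We have $(1-c/\sqrt{2\pi})^2\le I(c)<1$. At $c=\sqrt{8/\pi}$, we have $w_c=0$, $\psi_c=\sqrt{2/\pi}\,\sign$ and $I(c)=2/\pi$.
\end{lemma}

We apply the standard SDP to the transformed measurements:
\begin{equation}\label{eq:sdp-z2}
\max_{Z\in\mathcal E}\Tr\big((A\circ\psi_c(Y/\sigma))Z\big).
\end{equation}

\begin{thm}\label{thm:z2}
Assume $\tau\to0$, $\sigma\to\infty$, and $(\eta\sigma)\wedge\sqrt{8/\pi}=c$ for a constant $c>0$. Then both $\inf_{\wh Z}\sup_{z^*,t}\E L(\wh Z,z^*)$ and $\inf_{\wh z\in\{-1,1\}^n}\sup_{z^*,t}\E\ell(\wh z,z^*)$ equal
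$$\exp\Big(-(1+o(1))\,I(c)\,\frac{np}{2\sigma^2}\Big).$$
They are attained by a solution of (\ref{eq:sdp-z2}) and by the signs of its leading eigenvector.
\end{thm}

The exponent of \cite{feichen,gz-sdp} is recovered as $c\to0$ and is out of reach for every $c>0$. Once $\eta\geq\sqrt{8/\pi}/\sigma$, it is optimal to keep only the sign of each measurement.

\section{Proofs}\label{sec:pf}

We begin with auxiliary lemmas, and then prove Lemma \ref{lem:key}, the upper bounds and the lower bound for phases. Theorems \ref{thm:ls} and \ref{thm:z2} follow. The proof of Lemma \ref{lem:crude}, which uses only the auxiliary lemmas, comes last.

\subsection{Some Auxiliary Lemmas}

\begin{lemma}\label{lem:rm}
Assume $np/\log n\to\infty$. Let $\xi$ be a Hermitian matrix with zero diagonal, independent of $A$, whose entries above the diagonal are independent and uniformly sub-Gaussian. Then $X=A\circ\xi-p\E\xi$ satisfies
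$$\E\opnorm X\le C\sqrt{np},\qquad\E\|X\one\|_\infty\le C\sqrt{np\log n}.$$
If $W$ is complex and $\xi$ equals $W$ or $u(W)$ off the diagonal, then $g=X\one$ also satisfies $\E|g_j|^4\le C(np)^2$ and $\|\im g\|^2=(1+o_P(1))n^2p/2$.
\end{lemma}
\begin{proof}
Symmetrize with random signs and condition on $A$. The maximum degree $d_{\max}$ has mean at most $Cnp$, so the second bound is the sub-Gaussian maximal inequality. By \cite[Corollary 3.3]{bvh}, a real symmetric matrix with independent, centered, uniformly sub-Gaussian entries on the edges of a graph has expected norm at most $C(\sqrt{d_{\max}}+\sqrt{\log n})$. Applying this to the symmetric dilations of the real and imaginary parts of the upper triangle gives the first bound. The fourth moment follows by expansion. Finally, $\|\im g\|^2$ has mean $n(n-1)p/2$. For $j\ne k$, the covariance of $(\im g_j)^2$ and $(\im g_k)^2$ is the variance of $(\im X_{jk})^2$, which is $O(p)$. The total variance is thus $O(n^3p^2)$.
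\end{proof}

In particular, all degrees are $(1+o_P(1))np$, and $\opnorm{A-pJ}=O_P(\sqrt{np})$. The next lemma removes the adversary from the analysis.

\begin{lemma}\label{lem:mono}
Let $\xi\in\CC\setminus\{0\}$, $d\in\CC$, $t\in[0,1]$ and $\chi(\xi,d)=\frac{(\im(\bar\xi d))^2}{(|\xi|+|d|)^3}$. Then
$$|t\xi-d|-|t\xi|\ \geq\ |\xi-d|-|\xi|\ \geq\ -\ip{u(\xi)}d+\tfrac12\chi(\xi,d).$$
The left derivative of $s\mapsto|t\xi-sd|$ at $s=1$ is at least $-\ip{u(\xi)}d+\chi(\xi,d)$.
\end{lemma}
\begin{proof}
The first inequality is the triangle inequality. The function $f(s)=|\xi-sd|$ is convex with $f'(0)=-\ip{u(\xi)}d$. If $\chi>0$, it is smooth and $f''=(\im(\bar\xi d))^2/f^3\geq\chi$ on $[0,1]$. In either case $f(1)-f(0)\geq f'(0)+\chi/2$ and $f'_-(1)\geq f'(0)+\chi$. The left derivative in the statement is $f_-'(1/t)$ if $t>0$ and $|d|$ if $t=0$. Both are at least $f'_-(1)$.
\end{proof}

It follows that the even convex function $h(s)=\E|W_{12}-s|-\E|W_{12}|$ satisfies
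\begin{equation}\label{eq:h}
h(s)\geq s^2/C,\qquad 0\le s\le1.
\end{equation}

\begin{lemma}\label{lem:coord}
For $Z\in\mathcal E$, the coordinates (\ref{eq:coord}) have the following properties.
\begin{enumerate}
\item $\|D_j\|^2=2r_j\le4$, $|D_j^\ct D_k|\le2\sqrt{r_jr_k}$, and $|\Delta_{jk}|\le2(|x_j|+|x_k|)$.
\item $D\one=-\|r\|_1a$ and $\fnorm{x\one^\tp+\one x^\ct}^2=2n\|x\|^2+2\|r\|_1^2$.
\item $-\ip J\Delta\geq n\|r\|_1$, $\fnorm\Delta^2\le4n\|r\|_1$, and $\|x\|_1\le2\|\Delta\|_1/n$.
\item For Hermitian $M$, we have $|\ip M\Delta|\le2n\opnorm M$ and
$$\ip M\Delta=2\ip{M\one}x+\ip M{D^\ct D},\qquad|\ip M{D^\ct D}|\le2\opnorm M\|r\|_1.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from $\|a+D_j\|=1$. We have $D\one=-n(1-\|m\|)a$, so $\sum_jx_j$ is real and $\|r\|_1=n(1-\|m\|)$. This gives Part 2. For Part 3, use $-\ip J\Delta=n^2(1-\|m\|^2)$, $|\Delta_{jk}|^2\le-2\re\Delta_{jk}$, and
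$$x_j=\frac1n\sum_k\Delta_{jk}+V_j^\ct(a-m),\qquad\|a-m\|\le1-\|m\|^2\le\frac{\|\Delta\|_1}{n^2}.$$
Part 4 holds because $Z$, $J$ and $D^\ct D$ are positive semidefinite with traces $n$, $n$ and $2\|r\|_1$.
\end{proof}

We also use the following facts, as in \cite{gz-sdp}. The function $\sqrt\ell$ satisfies the triangle inequality, and $L(z'z'^\ct,z)\le2\ell(z',z)$. By the Davis--Kahan theorem \cite{dk}, for any $w\ne0$, a unit leading eigenvector of $Z$ is within $C\opnorm{Z-ww^\ct}/\|w\|^2$ of $w/\|w\|$ up to a phase. Since $|u(b)-z_j|\le2|b-z_j|$ for $b\in\CC$, every leading eigenvector $v$ of $Z\in\mathcal E$ satisfies
\begin{equation}\label{eq:dk}
\ell(u(v),z)\le CL(Z,z),\qquad z\in\CC_1^n.
\end{equation}

\subsection{Proof of Lemma \ref{lem:key}}

Fix $\gamma\in(0,1)$ and let $S=\{j:|x_j|>\gamma\sigma\}$. We work on the event that Lemma \ref{lem:crude} holds and all degrees are at most $2np$. Note that $\mu=Kp/\sqrt{np}=o(p)$. Every $o_P$ term in this proof is a function of $(A,W)$ alone.

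\paragraph{Step 1: Large coordinates are negligible.} For $d\in\CC$, let
$$\Psi_j(d)=\sum_kA_{jk}\big(|\sigma W_{jk}-d|-|\sigma W_{jk}|\big).$$
This function is $2np$-Lipschitz, and its mean on the circle $|d|=\gamma\sigma$ is $(n-1)p\sigma h(\gamma)$. Apply Bernstein's inequality with a union bound over $j$ and over a net of the circle of mesh $\sigma h(\gamma)/8$, whose size depends only on $\gamma$. With probability $1-o(1)$, every $\Psi_j$ is at least $np\sigma h(\gamma)/2$ on the whole circle. As $\Psi_j$ is convex and $\Psi_j(0)=0$, there is $c_\gamma>0$ such that $\Psi_j(x_j)\geq c_\gamma np|x_j|$ for all $j\in S$.

Take $j\in S$ and replace the column $V_j$ by $a$. The new matrix is feasible, and for $k\ne j$ the entry $\Delta_{jk}=x_j+\bar x_k+D_j^\ct D_k$ becomes $\bar x_k$. Write $\xi_k=\sigma t_{jk}W_{jk}$. Since $\wh Z$ is optimal and $|\wt Z_{jk}|\le1$,
$$\sum_kA_{jk}\big(|\xi_k-\Delta_{jk}|-|\xi_k-\bar x_k|\big)\le\mu\sum_{k\ne j}|x_j+D_j^\ct D_k|\le\mu(2n|x_j|+\|x\|_1).$$
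By the triangle inequality and Lemma \ref{lem:mono}, the left side is at least
$$\Psi_j(x_j)-2\sum_kA_{jk}\Big(|x_k|+\sqrt{|x_j||x_k|}\Big).$$
Use $2\sqrt{|x_j||x_k|}\le\frac{c_\gamma}4|x_j|+\frac4{c_\gamma}|x_k|$ and $\mu=o(p)$. With $|x|$ the vector of moduli, we obtain
$$np|x_j|\le C_\gamma\Big(\big|\big((A-pJ)|x|\big)_j\big|+p\sqrt n\|x\|\Big),\qquad j\in S.$$
Lemmas \ref{lem:crude} and \ref{lem:coord} give $|S|\le\|x\|_1/(\gamma\sigma)\le2n\tau^{1/5}/\gamma$. Hence
\begin{equation}\label{eq:spike}
\|x_S\|\le C_\gamma\Big(\frac{\opnorm{A-pJ}}{np}+\sqrt{\frac{|S|}n}\Big)\|x\|\le o_P(1)\|x\|.
\end{equation}

\paragraph{Step 2: The first-order inequality.} The objective of (\ref{eq:stage2}) at $J+s\Delta$ is minimized over $s\in[0,1]$ at $s=1$, so its left derivative there is nonpositive. Let $U=A\circ u(W)$ and $g=U\one$. Lemma \ref{lem:mono} yields
\begin{equation}\label{eq:foc}
\Gamma:=\sum_{j\ne k}A_{jk}\chi(\sigma W_{jk},\Delta_{jk})\le\ip U\Delta+\mu\ip J\Delta+\mu\ip{\wt Z-J}\Delta.
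\end{equation}
By Lemma \ref{lem:coord}, the second term on the right is at most $-K\sqrt{np}\|r\|_1$. Since $\fnorm{\wt Z-J}^2\le2n^2\tau^{1/5}$ and $\fnorm\Delta\le4\sqrt n\|x\|$, the third term is at most $CK\tau^{1/10}n\sqrt p\|x\|$. For the first term,
$$\ip U\Delta\le2\ip{\im g}y+2\sum_j|g_j|r_j+2\opnorm U\|r\|_1,$$
and the inequality of arithmetic and geometric means gives
$$2\sum_j|g_j|r_j\le\frac{K\sqrt{np}}4\|r\|_1+\frac4{K\sqrt{np}}\Big(\sum_j|g_j|^4\Big)^{1/2}\|x\|.$$
By Lemma \ref{lem:rm} and (\ref{eq:tuning}), with probability $1-o(1)$,
\begin{equation}\label{eq:upper}
\Gamma+\frac K2\sqrt{np}\|r\|_1\le2\ip{\im g}y+o_P(n\sqrt p)\|x\|.
\end{equation}
Because $\Gamma\geq0$, $\|\im g\|=O_P(n\sqrt p)$ and $K\to\infty$, this implies
\begin{equation}\label{eq:r}
\|r\|_1\le o_P(\sqrt n)\|x\|.
\end{equation}

\paragraph{Step 3: The curvature term.} Define the nonnegative quadratic form
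$$Q(X)=\sum_{j\ne k}A_{jk}\frac{(\im(\bar W_{jk}X_{jk}))^2}{(|W_{jk}|+4\gamma)^3}.$$
Each summand is at most $A_{jk}|X_{jk}|^2/(4\gamma)$. If $j,k\notin S$, then $|\Delta_{jk}|\le4\gamma\sigma$, and the summand of $\sigma\Gamma$ dominates that of $Q(\Delta)$. Otherwise $|\Delta_{jk}|\le4(|x_j|\vee|x_k|)$, and the maximum is attained in $S$. By (\ref{eq:spike}),
$$\sigma\Gamma\geq Q(\Delta)-C_\gamma np\|x_S\|^2\geq Q(\Delta)-o_P(np)\|x\|^2.$$
By (\ref{eq:r}), the remainder $D^\ct D$ satisfies
$$Q(D^\ct D)\le\frac{r^\tp Ar}\gamma\le\frac{p\|r\|_1^2+\opnorm{A-pJ}\|x\|^2}\gamma\le o_P(np)\|x\|^2.$$

Next, view $x\mapsto Q(x\one^\tp+\one x^\ct)$ as a quadratic form on $\mathbb R^{2n}$. Its matrix is a sum over $j<k$ of independent positive semidefinite matrices of norm at most $C_\gamma$. By rotation invariance, its mean is the form
$$p\nu_\gamma\sum_{j\ne k}|x_j+\bar x_k|^2,\qquad\nu_\gamma=\frac12\E\frac{|W_{12}|^2}{(|W_{12}|+4\gamma)^3},$$
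which has norm at most $C_\gamma np$. The matrix Bernstein inequality \cite{tropp} bounds the deviation from the mean by $O_P(\sqrt{np\log n})=o_P(np)$ in operator norm. For our $x$, Lemma \ref{lem:coord} gives $\sum_{j\ne k}|x_j+\bar x_k|^2\geq(2n-4)\|x\|^2$. As $\sqrt Q$ is a seminorm, we conclude that
\begin{equation}\label{eq:curv}
\sigma\Gamma\geq(2\nu_\gamma-o_P(1))\,np\|x\|^2.
\end{equation}

\paragraph{Step 4: Combining the bounds.} The constant $\gamma$ is arbitrary, and $2\nu_\gamma\to\E|W_{12}|^{-1}=\sqrt\pi$ as $\gamma\to0$. Therefore (\ref{eq:curv}) holds with $\sqrt\pi$ in place of $2\nu_\gamma$. Insert it into (\ref{eq:upper}) and multiply by $\sigma/(\sqrt\pi np)$ to get
$$(1-o_P(1))\|x\|^2\le\ip{y^*}y+o_P(\sqrt{n\epsilon})\|x\|.$$
Lemma \ref{lem:rm} gives
\begin{equation}\label{eq:oracle}
\|y^*\|^2=\Big(\frac2\pi+o_P(1)\Big)n\epsilon,\qquad\sum_j|y_j^*|^4=O_P(n\epsilon^2).
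\end{equation}
Thus $\|x\|=O_P(\sqrt{n\epsilon})$, and the first claim follows. The other two follow from (\ref{eq:r}) and (\ref{eq:spike}).\qed

\subsection{Proofs of Theorem \ref{thm:matrix} and Theorem \ref{thm:round}}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Lemma \ref{lem:key} and (\ref{eq:oracle}) give $\|x\|^2\le(2/\pi+o_P(1))n\epsilon$. By Lemma \ref{lem:coord},
\[\fnorm\Delta\le(2n\|x\|^2+2\|r\|_1^2)^{1/2}+2\|r\|_1\le(1+o_P(1))\,n\sqrt{4\epsilon/\pi}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $w=V^\ct a=\one+x$. The matrix $\wh Z-ww^\ct=V^\ct(I_n-aa^\ct)V$ is positive semidefinite, and its trace is $n-\|w\|^2\le2\|r\|_1=o_P(n\sqrt\epsilon)$. By the Davis--Kahan theorem, $\|v-w\|=o_P(\sqrt{n\epsilon})$ after a change of global phase. Hence $d=v-\one$ satisfies
$$\|d\|^2=O_P(n\epsilon),\qquad\|d\|^2\le\sum_j|y_j^*||d_j|+o_P(n\epsilon).$$
Fix $\gamma\in(0,1/2)$ and let $T=\{j:|d_j|\le\gamma\}$. Then $|T^c|=O_P(n\epsilon)$. By (\ref{eq:oracle}) and Cauchy--Schwarz, $\|y^*_{T^c}\|^2=O_P(n\epsilon^{3/2})$. Consequently,
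\begin{equation}\label{eq:ball}
\|d\|^2\le\|y^*\|\|d_T\|+o_P(n\epsilon).
\end{equation}

Write $v_j=\rho e^{i\phi}$. The mean of $|\wh z_j-1|^2$ over the randomization is $e_j=2-2(1\wedge2\rho)\cos\phi$. The difference $2|d_j|^2-e_j$ equals $2\rho^2$ if $\rho\le1/2$. If $\rho>1/2$, it equals $2\rho^2-(4\rho-2)\cos\phi\geq2(\rho-1)^2$. So $e_j\le2|d_j|^2$ for all $j$. For $j\in T$ we have $|d_j|^2=(1-\rho)^2+\rho e_j$, and so $e_j\le|d_j|^2/(1-\gamma)$. With (\ref{eq:ball}), this gives
$$(1-\gamma)\sum_je_j\le2\|d\|^2-\|d_T\|^2\le2\|y^*\|\|d_T\|-\|d_T\|^2+o_P(n\epsilon)\le\|y^*\|^2+o_P(n\epsilon).$$
As $\gamma$ is arbitrary, $\sum_je_j\le(2/\pi+o_P(1))n\epsilon$.

It remains to control the randomization. By passing to subsequences, we may assume that $n\epsilon$ diverges or stays bounded. Only entries with $|v_j|<1/2$ are random, so the conditional variance of $\|\wh z-\one\|^2$ is at most $16\|d\|^2=O_P(n\epsilon)$. If $n\epsilon\to\infty$, Chebyshev's inequality finishes the proof. If $n\epsilon$ is bounded, so is $\sigma^2=np\epsilon$. The last claim of Lemma \ref{lem:key}, with $\gamma\sigma\le1/4$, then gives $\|d\|_\infty\le1/4+o_P(1)$. With probability $1-o(1)$, no entry is random.
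\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Since $L(\wh z\wh z^\ct,z^*)\le2\ell(\wh z,z^*)$, it suffices to treat the matrix loss.

\paragraph{Step 1: A family of adversaries.} Write a standard complex Gaussian variable as $\rho e^{i\phi}$. The angle is uniform and independent of $\rho$. The modulus has distribution function $F_0(\rho)=1-e^{-\rho^2}$, with $\E\rho=\sqrt\pi/2$ and $\E\rho^2=1$. Fix a smooth function $f$ supported in an interval $[\rho_1,\rho_2]\subset(0,\infty)$ with $\E f(\rho)=0$. For small real $s$,
$$q_s(\rho e^{i\phi})=\pi^{-1}e^{-\rho^2}\big(1+sf(\rho)\sin\phi\big)$$
is a positive smooth density on $\CC$ under which the angle is still uniform.

Let $F_{s,\phi}$ be the conditional distribution function of the modulus under $q_s$. It agrees with $F_0$ outside $[\rho_1,\rho_2]$ and differs from it by at most $|s|\|f\|_\infty$. The density $F_0'$ is bounded below on that interval. Hence the map $T=F_{s,\phi}^{-1}\circ F_0$ satisfies $|T(\rho)/\rho-1|\le\Lambda|s|$ for a constant $\Lambda$ depending only on $f$. If $|s|\le s_0$ and $2\Lambda s_0\le\eta$, then
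$$t=\frac{T(\rho)}{(1+\Lambda s_0)\rho}\in[1-\eta,1]$$
is an admissible rule. It turns the noise into $\wt\sigma$ times a variable with density $q_s$, where $\wt\sigma=\sigma/(1+\Lambda s_0)$.

\paragraph{Step 2: A parametric submodel.} Fix constants $M_1,M_2>0$ such that, for large $n$,
\begin{equation}\label{eq:budget}
4\Lambda M_2\le\eta\sqrt{np}.
\end{equation}
For $\alpha\in[-M_1,M_1]^n$ and $\beta\in[-M_2,M_2]^n$, set $z_j^*=\exp(i\sqrt\epsilon\,\alpha_j)$. On the pair $j<k$, use the above rule with $s=(\beta_j-\beta_k)/\sqrt{np}$ and $s_0=2M_2/\sqrt{np}$. The observations $(A_{jk},A_{jk}Y_{jk})$ are independent. The law of each depends only on $(\alpha_j-\alpha_k,\beta_j-\beta_k)$, and its score for these two parameters is
$$\frac{A_{jk}}{\sqrt{np}}\Big(-\frac\sigma{\wt\sigma}\ip{iz_j^*\bar z_k^*}{\nabla\log q_s(w)},\ \partial_s\log q_s(w)\Big),\qquad w=\frac{Y_{jk}-z_j^*\bar z_k^*}{\wt\sigma}.$$
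Uniformly in the parameters, $s\to0$, $z_j^*\bar z_k^*\to1$ and $\wt\sigma/\sigma\to1$. At $w=\rho e^{i\phi}$, the vector in parentheses is therefore $(2\rho\sin\phi,f(\rho)\sin\phi)+o(1+\rho)$. The Fisher information of one pair is $(\mathcal I+o(1))/n$, where
$$\mathcal I=\begin{pmatrix}2&\E\rho f(\rho)\\\E\rho f(\rho)&\frac12\E f(\rho)^2\end{pmatrix}.$$

\paragraph{Step 3: The Bayes risk.} Give each coordinate an independent prior with density $M^{-1}\cos^2(\frac{\pi x}{2M})$ on its interval $[-M,M]$. This density has Fisher information $\pi^2/M^2$. The van Trees inequality \cite{gl} states that, in a smooth model with such a prior, the Bayes mean squared error matrix dominates the inverse of the sum of the prior information and the averaged Fisher information.

Fix $j\ne k$ and condition on the parameters of all other nodes. For $(\alpha_j,\beta_j,\alpha_k,\beta_k)$, that sum converges uniformly to a block diagonal matrix with two blocks $\mathcal I+\diag(\pi^2/M_1^2,\pi^2/M_2^2)$, because the pair $(j,k)$ contributes only $O(1/n)$. Every estimator of $\alpha_j-\alpha_k$ thus has Bayes mean squared error at least $\kappa_0-o(1)$, where
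\begin{equation}\label{eq:kappa}
\frac2{\kappa_0}=2+\frac{\pi^2}{M_1^2}-\frac{\mathcal I_{12}^2}{\mathcal I_{22}+\pi^2/M_2^2}.
\end{equation}
Given $\wh Z$, let $Z'$ be its entrywise projection onto the disc with center $1$ and radius $2M_1\sqrt\epsilon$. This disc contains every $z_j^*\bar z_k^*$, so $L(Z',z^*)\le L(\wh Z,z^*)\wedge B\epsilon$ with $B=16M_1^2$. Also $\im(z_j^*\bar z_k^*)/\sqrt\epsilon=\alpha_j-\alpha_k+O(\epsilon)$. Applying the bound to the estimator $\im Z_{jk}'/\sqrt\epsilon$ and summing over $j\ne k$, we find that the Bayes risk of $Z'$ is at least $(\kappa_0-o(1))\epsilon$.

\paragraph{Step 4: Choice of the constants.} For general $\eta$, take $f=0$, $\Lambda=0$ and $M_1$ large. Then $\kappa_0$ is as close to $1$ as we wish. If $\liminf\eta\sqrt{np}>0$, choose $f$ with $\mathcal I_{12}\ne0$, then $M_2$ small enough for (\ref{eq:budget}), and then $M_1$ large. This gives $\kappa_0>1$.

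If $\eta\sqrt{np}\to\infty$, then (\ref{eq:budget}) holds for every fixed $f$ and $M_2$. The admissible functions $f$ are dense among the square-integrable functions of $\rho$ with mean zero. As $f$ approaches $2\rho-\sqrt\pi$, both $\mathcal I_{12}$ and $\mathcal I_{22}$ approach $2-\pi/2$. With $M_1$ and $M_2$ large, the right side of (\ref{eq:kappa}) is arbitrarily close to $\pi/2$, and $\kappa_0$ is arbitrarily close to $4/\pi$.\qed

\subsection{Proof of Theorem \ref{thm:ls}}

We first prove a rate. Suppose $Y=J+\sigma N$ with $\opnorm{A\circ N}=O_P(\sqrt{np})$, and use the coordinates (\ref{eq:coord}) of $\check Z$. Optimality gives $-\ip A\Delta\le\sigma\ip{A\circ N}\Delta$. Split $A=pJ+(A-pJ)$ and note that $(A-pJ)\one$ is real. Lemmas \ref{lem:rm} and \ref{lem:coord} give
$$(1-o_P(1))\,np\|r\|_1\le-\ip A\Delta\le4\sigma\opnorm{A\circ N}\sqrt n\|x\|.$$
Since $\|x\|^2\le\fnorm D^2=2\|r\|_1$, we obtain
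\begin{equation}\label{eq:rate}
\fnorm D^2=O_P(n\epsilon),\qquad L(\check Z,\one)=O_P(\epsilon).
\end{equation}

\paragraph{Part 1.} We use the fixed-point equation of \cite{gz-sdp}. Take $z^*=\one$ and $N=t\circ W$. Then
$$\opnorm{A\circ(N-W)}\le\eta\max_j\sum_kA_{jk}|W_{jk}|=O_P(\eta np)=o_P(\sqrt{np}),$$
so (\ref{eq:rate}) applies. Let $\wt V=V(A\circ Y)/(np)$. Optimality in a single column gives $V_j=\wt V_j/\|\wt V_j\|$ whenever $\wt V_j\ne0$. This also holds under the rank-one restriction, as $\wt V_j$ lies in the column space of $V$. Substituting $V=a\one^\tp+D$ and using $\opnorm{A\circ Y-pJ}=o_P(np)$, we get
$$\fnorm{\wt V-ab^\ct}=o_P(\sqrt{n\epsilon}),\qquad b=\frac{A\one}{np}-\frac{\|r\|_1}n\one+\omega,\qquad\omega=\frac\sigma{np}(A\circ W)\one.$$

Fix $\gamma\in(0,1)$. Let $b_j'=(\re b_j\vee(1-\gamma))+i\im\omega_j$ and $\zeta=u(b')$. With probability $1-o(1)$, all $j$ satisfy $|b_j'-b_j|\le(|\omega_j|-\gamma/2)_+\le|\omega_j|^2/\gamma$. Hence $\|b'-b\|=O_P(\sqrt n\,\epsilon)$ by Lemma \ref{lem:rm}. The inequality $\|V_j-\bar\zeta_ja\|\le2\|\wt V_j-\bar b_j'a\|/|b_j'|$ holds for all $j$, including those with $\wt V_j=0$. It gives $\fnorm{V-a\zeta^\ct}=o_P(\sqrt{n\epsilon})$. So $L(\check Z,\zeta)=o_P(\epsilon)$, and $\ell(\check z,\zeta)=o_P(\epsilon)$ by (\ref{eq:dk}). Finally, $|\zeta_j-1|\le|\im\omega_j|/(1-\gamma)$, and therefore
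$$\tfrac12L(\zeta\zeta^\ct,\one)\le\ell(\zeta,\one)\le\frac{(1+o_P(1))\epsilon}{2(1-\gamma)^2}.$$
Both bounds follow from the triangle inequality, since $\gamma$ is arbitrary.

\paragraph{Part 2.} Let $d_{jk}=z_j'\bar z_k'-z_j^*\bar z_k^*$ and
$$t_{jk}=1-\frac{2\sqrt\pi|d_{jk}|}\sigma\,\mathbb I\{\ip{W_{jk}}{d_{jk}}<0\}\in[1-\eta,1].$$
Since $\E(\re W_{jk})_+=1/(2\sqrt\pi)$, we have $\E[\sigma t_{jk}W_{jk}]=d_{jk}$. Thus $Y=z'z'^\ct+\sigma N$, where $N=t\circ W-\E[t\circ W]$ is centered and satisfies the conditions of Lemma \ref{lem:rm}. Conjugate by $\diag(z')$ and apply (\ref{eq:rate}) and (\ref{eq:dk}).

\paragraph{Part 3.} Apply Part 2 to $z_j'=z_j^*\exp(i(-1)^j\alpha)$ with $\alpha=\frac\pi4\wedge\frac{\sigma\eta}{4\sqrt\pi}$. For $n\geq2$ we have $2\ell(z',z^*)\geq L(z'z'^\ct,z^*)\geq\sin^2\alpha$. Since $\alpha^2/\epsilon\to\infty$, the triangle inequality completes the proof.\qed

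\subsection{Proofs of Lemma \ref{lem:psi} and Theorem \ref{thm:z2}}

In this subsection $\psi=\psi_c$, $I=I(c)$, $b=1/\sigma$ and $\lambda=\sqrt{np}/\sigma$.

\begin{proof}[Proof of Lemma \ref{lem:psi}]
The Gaussian hazard rate $H=\varphi/\bar\Phi$ satisfies $H(0)=\sqrt{2/\pi}$ and $0<H'<1$. Since $\int_w^\infty P\varphi=\varphi(w)(1-cw/2)$, the number $R(w)$ is the Gaussian average of $P$ over $(w,\infty)$, and $R'=H(R-P)$. The function $P$ increases up to $1/c$ and decreases afterwards, so $R<P$ on $[1/c,\infty)$. Also $R(0)\geq P(0)$, with equality exactly when $c=\sqrt{8/\pi}$. At any root we have $(R-P)'=-P'<0$. There is therefore exactly one root $w_c\geq0$. It lies below $1/c$, it maximizes $R$ on $[0,\infty)$, and it is zero exactly when $c=\sqrt{8/\pi}$. The claims on $\psi$ and the value of $I(\sqrt{8/\pi})$ follow.

Define the even function $v(w)=\varphi(w)^{-1}\int_{|w|}^\infty\psi\varphi$, so that $(\varphi v)'=-\psi\varphi$ off zero. It equals $1-c|w|/2$ for $|w|\le w_c$ and $R(w_c)/H(|w|)$ otherwise. Hence $v$ is positive, Lipschitz, continuously differentiable off zero, and
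\begin{equation}\label{eq:v}
1-c|w|/2\le v(w)\le1.
\end{equation}
The measure $d\psi$ is symmetric and supported on $[-w_c,w_c]$. Integration by parts gives
\begin{equation}\label{eq:I}
I=\int\varphi v\,d\psi=\int\varphi(w)(1-cw_+)\,d\psi(w).
\end{equation}
The number $\int w\psi\varphi=\int\varphi\,d\psi=\int\varphi v$ is at least $I$ and at least $1-c/\sqrt{2\pi}$, by (\ref{eq:v}). By Cauchy--Schwarz it is strictly less than $\sqrt I$, as $\psi$ is not linear. This proves both bounds on $I$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:z2}]
Let $w=z_j^*z_k^*W_{jk}$. The adversary takes $t_{jk}=1$ if $w\le0$, and $t_{jk}=1-2b(1-v(w))/w$ if $w>0$. By (\ref{eq:v}), $t_{jk}\in[1-cb,1]\subset[1-\eta,1]$. Then
$$z_j^*z_k^*Y_{jk}/\sigma=w+bF(w),\qquad F(w)=\begin{cases}1,&w\le0,\\2v(w)-1,&w>0.\end{cases}$$
The function $F$ is bounded and Lipschitz. For small $b$, the density $q_+$ of this variable satisfies $q_+(w+bF(w))=\varphi(w)/(1+bF'(w))$. The quotient $(\sqrt{q_+}-\sqrt\varphi)/b$ is dominated by $Ce^{C|w|}\sqrt{\varphi(w)}$. As $b\to0$, it converges off zero, and hence in $L^2$, to $\frac12G\sqrt\varphi$ with $G=-(\varphi F)'/\varphi$.

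Here $G(w)=w$ for $w<0$ and $G(w)=2\psi(w)-w$ for $w>0$, so $G(w)-G(-w)=2\psi(w)$. The density of $Y_{jk}/\sigma$ is $q_+$ when $z_j^*z_k^*=1$ and $q_-(w)=q_+(-w)$ otherwise. Therefore
\begin{equation}\label{eq:hell}
\int(\sqrt{q_+}-\sqrt{q_-})^2=(1+o(1))\,b^2I.
\end{equation}

As in \cite{gz-sdp}, put the uniform prior on $z^*$ and reveal all labels except $z_k^*$. Let $p_+$ and $p_-$ be the densities of the observations at node $k$ under its two labels. Since $(T-1)^2+(T+1)^2\geq2$ for all $T$, the Bayes risk for each entry $z_j^*z_k^*$ with $j\ne k$ is at least $\int p_+\wedge p_-$. By (\ref{eq:hell}),
$$\int\sqrt{p_+p_-}=\Big(1-(1+o(1))\frac{pb^2I}2\Big)^{n-1}=\exp\big(-(1+o(1))I\lambda^2/2\big).$$
Let $\E_*$ refer to the product density proportional to $\sqrt{p_+p_-}$. Under it, $\Theta=\log(p_+/p_-)$ is a sum of independent symmetric terms. The elementary inequality $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$ and (\ref{eq:hell}) give $\E_*\Theta^2\le C\lambda^2$. By Jensen's inequality,
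$$\int p_+\wedge p_-=\E_*e^{-|\Theta|/2}\int\sqrt{p_+p_-}\geq\exp\big(-C\lambda-(1+o(1))I\lambda^2/2\big).$$
As $\lambda\to\infty$, this proves the bound for $L$. The bound for $\ell$ follows from $L\le2\ell$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:z2}]
Since $\psi$ is odd, we may take $z^*=\one$. Let $\xi_{jk}=\psi(b+W_{jk}-\eta(W_{jk})_+)$ and $M=A\circ\xi$. For every adversary, $A\circ\psi(Y/\sigma)\geq M$ entrywise. A solution of (\ref{eq:sdp-z2}) has $\Delta\le0$ entrywise, so the monotonicity argument of \cite{feigekilian,feichen} gives $\ip M\Delta\geq0$.

Let $\beta=\E\xi_{12}$. Since $\E\psi(W_{12})=0$,
$$\frac\beta b=\int\frac{\mathbb P(b+W_{12}-\eta(W_{12})_+>w)-\bar\Phi(w)}b\,d\psi(w).$$
For $w\le0$ the probability is $\bar\Phi(w-b)$, whatever the value of $\eta$. Points $w>0$ matter only if $w_c>0$. In that case $\eta=cb$, and the probability is $\bar\Phi(\frac{w-b}{1-cb})$ for $w>b$ and $\bar\Phi(w-b)$ otherwise. On the support of $d\psi$, the integrand is thus bounded and converges to $\varphi(w)(1-cw_+)$. By (\ref{eq:I}), $\beta=(1+o(1))bI$. Also $\E\xi_{12}^2\to I$, because either $\eta\to0$ or $\psi^2$ is constant off zero. As $\xi_{12}$ is bounded, the row sums $d_j=(M\one)_j$ satisfy
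\begin{equation}\label{eq:mgf}
\E e^{-bd_j}\le\exp\Big((n-1)p\big(-b\beta+\tfrac12b^2\E\xi_{12}^2+O(b^3)\big)\Big)=\exp\big(-(1+o(1))I\lambda^2/2\big).
\end{equation}

Let $X=M-\beta pJ$ and $\theta=\sqrt{\lambda np}$. By Lemma \ref{lem:rm}, $\E\opnorm X=o(\theta)$. A convex Lipschitz function of independent bounded variables exceeds its mean by $s$ with probability at most $e^{-s^2/C}$ \cite[Theorem 6.10]{blm}. Hence $\mathbb P(\opnorm X>\theta)\le e^{-\lambda np/C}\le e^{-\lambda^3/C}$.

Suppose $\opnorm X\le\theta$. Lemma \ref{lem:coord} gives $0\le\ip M\Delta\le-\beta np\|r\|_1+2n\theta$, so $\beta p\|r\|_1\le2\theta$. A second application gives
$$0\le\ip M\Delta=-2\sum_jd_jr_j+\beta p\|r\|_1^2+\ip X{D^\tp D}\le2\sum_jr_j(2\theta-d_j).$$
Since $0\le r_j\le2$,
$$\theta\|r\|_1\le\sum_jr_j(3\theta-d_j)\le\frac2b\sum_je^{b(3\theta-d_j)}.$$
Now use $b\theta=\lambda^{3/2}$, $L\le4\wedge(4\|r\|_1/n)$ and (\ref{eq:mgf}). We obtain
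$$\E L(\wh Z,z^*)\le8\lambda^{-3/2}\exp\big(3\lambda^{3/2}-(1+o(1))I\lambda^2/2\big)+4e^{-\lambda^3/C}.$$
This is the required bound, and (\ref{eq:dk}) transfers it to $\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crude}}

Let $\delta=(\sigma\wedge1)\tau^{1/5}$ and $\mathcal D=\{Z-J:Z\in\mathcal E,\ \|Z-J\|_1=n^2\delta\}$, and define
$$\Psi(\Delta)=\sum_{j,k}A_{jk}\big(|\sigma W_{jk}-\Delta_{jk}|-|\sigma W_{jk}|\big).$$
Compare the solution of either stage with $J$. By Lemma \ref{lem:mono}, its error $\Delta$ satisfies $\Psi(\Delta)\le\mu\|\Delta\|_1$. As $\Psi$ is convex and vanishes at zero, the same holds for $s\Delta$ with $s\in[0,1]$. It therefore suffices to show that $\inf_{\mathcal D}\Psi>\mu n^2\delta$ with probability $1-o(1)$.

By Jensen's inequality and (\ref{eq:h}), every $\Delta\in\mathcal D$ satisfies
$$\E\Psi(\Delta)=p\sigma\sum_{j,k}h(|\Delta_{jk}|/\sigma)\geq n^2p\sigma h(\delta/\sigma)\geq\frac{\Omega}{C},\qquad\Omega:=\frac{n^2p\delta^2}\sigma.$$
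Each summand of $\Psi$ is $A_{jk}$-Lipschitz in $\Delta_{jk}$. Symmetrize with Gaussian multipliers and apply the Sudakov--Fernique inequality conditionally on $(A,W)$. Together with Lemma \ref{lem:rm} and Parts 3 and 4 of Lemma \ref{lem:coord}, this yields
$$\E\sup_{\mathcal D}(\E\Psi-\Psi)\le C\,\E\sup_{\Delta\in\mathcal D}\ip{A\circ W}\Delta\le Cn\sqrt{np}\,\big(1\wedge\delta\sqrt{\log n}\big).$$
The right side is at most $C\tau^{3/10}\Omega$ if $\sigma\le1$, and at most $C\tau^{1/10}\Omega$ if $\sigma>1$. Finally,
$$\frac{\mu n^2\delta}\Omega=\frac{K\sigma}{\delta\sqrt{np}}\le K\tau^{3/10}\to0.$$
Markov's inequality completes the proof.\qed

\begin{thebibliography}{99}
\small
\bibitem{av} P. Awasthi and A. Vijayaraghavan. Clustering semi-random mixtures of Gaussians. \emph{ICML}, 2018. arXiv:1711.08841.
\bibitem{bbs} A. S. Bandeira, N. Boumal and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. \emph{Math. Program.} 163, 2017.
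\bibitem{bvh} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{blumspencer} A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms} 19, 1995.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{brown} B. M. Brown. Statistical uses of the spatial median. \emph{J. Roy. Statist. Soc. Ser. B} 45, 1983.
\bibitem{dk} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{feichen} Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. \emph{IEEE Trans. Inform. Theory} 66, 2020. arXiv:1904.09635.
\bibitem{feigekilian} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.} 63, 2001.
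\bibitem{gz-minimax} C. Gao and A. Y. Zhang. Exact minimax estimation for phase synchronization. arXiv:2010.04345, 2020.
\bibitem{gz-sdp} C. Gao and A. Y. Zhang. SDP achieves exact minimax optimality in phase synchronization. arXiv:2101.02347, 2021.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{huber64} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{huber65} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{mpw} A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem{singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
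\bibitem{ws} L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. \emph{Inf. Inference} 2, 2013. arXiv:1211.2441.
\bibitem{zhang-spectral} A. Y. Zhang. Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization. arXiv:2209.04962, 2022.
\bibitem{zhang-tight} A. Y. Zhang. Tightness of SDP and Burer--Monteiro factorization for phase synchronization in high-noise regime. arXiv:2510.01522, 2025.
\bibitem{zb} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\end{document}
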